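\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm c}}
\begin{document}

\title{The Privacy Budget of $n$ Shots: Nearly Tight Bounds for\\ Analyst-Chosen Measurements of Highly Mixed States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It has been proposed that the number of measurement shots be used to set the differential privacy budget of a quantum computation. We ask what $n$ shots must cost under any mechanism, and whether classical noise can take their place. A curator holds $N$ records, each a quantum state whose min-entropy is within one bit of the maximum. Each of $n$ non-communicating analysts later chooses a projective measurement with at most $k$ outcomes. She needs one outcome of it on the average state, up to a fixed total variation error below $1/2$. Let $m=\min\{n,k\}$, $\epsilon\le1$ and $\delta\le(\epsilon/2m)^2$. We prove that the least value of $\epsilon N$ compatible with $(\epsilon,\delta)$-privacy is $\sqrt{m\min\{m,\ln(1/\delta)\}}$, up to a factor $O(\ln^2 2m)$. The lower bound covers entangled encodings of any dimension and rests on a new monogamy inequality. Handing out depolarized copies is therefore nearly optimal up to $k$ shots, and a classical release is nearly optimal beyond that. One quantum shot needs $O(1/\epsilon)$ records with $\delta=0$. Any classical substitute needs $\Omega(\sqrt k/(\epsilon\ln k))$ records, even when $\delta$ is a small constant times $1/N$.
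\end{abstract}

\section{Introduction}

A quantum computation on sensitive data ends with a measurement, and its outcome is random even on a perfect device. Differential privacy (DP) \cite{dmns} protects individuals by making outputs random. It is natural to hope that the first kind of randomness can pay for the second.

Quantum differential privacy (QDP) was first obtained from circuit noise, such as depolarization \cite{zy,hrf}. Li, Zhao, Zhang, Zhong, Pan and Zhang \cite{li} turned to the shot noise of projection operator measurements. Using a normal approximation, they derived a budget containing a term proportional to $d\sqrt n$, where $d$ is the distance between adjacent inputs and $n$ is the number of shots. They proposed lowering $n$ to gain privacy. Measurement randomness has also been studied for counting queries and quantum encodings \cite{adk,mab}, and for the training of variational circuits \cite{ngo,sgk}.

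These works analyze particular mechanisms, which leaves two questions. Is the growth of the budget with $n$ unavoidable? And does shot noise provide anything that classical noise does not? If the curator knows the data and performs the measurement, the second answer is no, since a classical computer can sample the same outcomes given enough time. The questions become substantial when \emph{the analyst} chooses the measurement after the release, so that the curator cannot draw the noise in advance.

We answer both questions in this setting for \emph{flat} records, meaning $D$-dimensional states $\rho\le 2I/D$. There are $N$ records, so the average states of adjacent databases are within trace distance $d=1/N$. Each of $n$ analysts needs one outcome of her own measurement, which has at most $k$ outcomes. The allowed error is any fixed $\alpha<1/2$; error $1/2$ is possible without looking at the data. With $m=\min\{n,k\}$ and $\epsilon\le 1$, our contributions are the following.
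\begin{itemize}
\item For $\delta\le(\epsilon/2m)^2$, the best budget over all mechanisms is
\begin{equation}\label{law}
\epsilon\ \approx\ d\,\sqrt{m\,\min\{m,\ln(1/\delta)\}}
\end{equation}
up to a factor $O(\ln^22m)$ (Theorems \ref{upper} and \ref{lower}). This is the cost of composing $m$ steps of budget $d$. No entangled encoding substantially reduces it, although each analyst only needs the right marginal distribution.
\item The advantage of one quantum shot over classical noise is unbounded. The shot is purely private with $O(1/\epsilon)$ records in every dimension. A classical release needs $\Omega(\sqrt k/(\epsilon\ln k))$ records whenever $N\delta$ is below a constant. For complete measurements this is exponential in the number of qubits. The bound persists under classical interaction in which the analyst's choice is $O(\ln k)$-private (Theorem \ref{classical}).
\end{itemize}

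The closest earlier results are of three kinds. In privacy, sampling one outcome of a fixed classical distribution was studied in \cite{rsss}. Yoshida \cite{yoshida} showed that depolarized projections are optimal locally private encodings at high privacy. Alabi and Khabiboulline \cite{ak} obtained a quantum advantage for two-party Hamming distance, assuming that the parties preserve the prescribed messages. Our recipients may do anything with what they receive. Outside privacy, Montanaro \cite{montanaro} bounded the classical communication needed to sample a later measurement of a pure state. Palazuelos and Yin \cite{py} found Bell violations of order nearly $\sqrt k$ with $k$ outcomes on one side and two on the other, a nonlocal analogue of our one-shot separation. Finally, noncommuting states cannot be broadcast \cite{bcfjs}, and information shared among very many receivers becomes effectively classical \cite{bph,bcr}. Equation \eqref{law} gives the privacy cost of this transition at every $n$ and locates its end near $n=k$.

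Section II sets up the model. Section III states and proves the bounds. Section IV evaluates the achievable budget, and Section V discusses what remains open.

\section{PRELIMINARIES}

This section describes the data, the measurement task and the privacy requirement. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the norm given by $\langle X,Y\rangle=\Tr X^\dagger Y$. Positive constants $c,C$ depend only on $\alpha$ and may change between occurrences. All maps are measurable.

\subsection{Quantum Data}

Let $D\ge2$ be a power of two. A state $\rho$ on $\mathbb C^D$ is \emph{flat} if $\rho\le2I/D$. Equivalently,
\[
\rho=(I+X)/D,\qquad X=X^\dagger,\quad \Tr X=0,\quad \|X\|\le1 .
\]
Flat states are the mixtures of the states $2P/D$, where $P$ is a projection of rank $D/2$. The latter are the outputs of circuits with one clean qubit \cite{kl}.

A \emph{database} is a list $x=(\rho_1,\dots,\rho_N)$ of flat states, whose descriptions the curator knows. Its average state is $\bar\rho=(I+\bar X)/D$. Two databases are \emph{adjacent} if they differ in one record. The depolarizing channel is $\mathcal E_p(\rho)=(1-p)\rho+pI/D$.

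\subsection{Quantum Measurement}

A projective measurement $M=(M_j)$ is a list of projection operators summing to $I$. One shot on $\bar\rho$ returns $j$ with probability $\Tr\bar\rho M_j$. We allow at most $k$ outcomes, where $2\le k\le D$.

\begin{Definition}[Release of $n$ shots]
An $(n,k)$-release assigns to each database $x$ a state $R_x$ on a product $\mathcal H_1\otimes\dots\otimes\mathcal H_n$ of separable Hilbert spaces. For each $t\le n$ and each projective measurement $M$ with at most $k$ outcomes, it also specifies a decoding POVM $(\Pi^t_j(M))_j$ on $\mathcal H_t$, independent of $x$. It is $\alpha$-accurate if, for all $x,t,M$,
\[
\frac12\sum_j\big|\Tr R_x\Pi^t_j(M)-\Tr\bar\rho M_j\big|\le\alpha .
\]
\end{Definition}

The registers may be entangled, and the outcomes of different analysts need not be independent. A release is \emph{classical} if it is a random string. A string can be copied into every register, so it serves every $n$. Real-valued outputs add nothing: they can be replaced by the rounded table of decoding probabilities on a finite net of measurements, at an arbitrarily small cost in $\alpha$.

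\subsection{From classical to quantum differential privacy}

\begin{Definition}[Differential privacy \cite{dmns,zy}]
A release is $(\epsilon,\delta)$-private if, for all adjacent $x,x'$ and every operator $0\le W\le I$ on the whole output space,
\begin{equation}\label{dp}
\Tr R_xW\le e^\epsilon\Tr R_{x'}W+\delta .
\end{equation}
\end{Definition}

The adversary may thus pool all the registers. For classical releases this is ordinary DP. We put $L=\ln(1/\delta)$, with $L=\infty$ when $\delta=0$. Iterating \eqref{dp} gives \emph{group privacy}: databases that differ in at most $s$ records satisfy \eqref{dp} with parameters $(s\epsilon,\delta_s)$, where
\begin{equation}\label{group}
\delta_s=\delta\,\frac{e^{s\epsilon}-1}{e^\epsilon-1}\le\min\{s,1/\epsilon\}\,e^{s\epsilon}\delta .
\end{equation}

The definition in \cite{zy,li} asks for \eqref{dp} for all input states within trace distance $d$. For $d=1/N$ this implies our requirement. Our lower bounds therefore hold for that definition too, and for any larger set of records. Our upper bounds use flatness and record adjacency.

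\section{The privacy budget of shot noise}

We first show that the budget \eqref{law} can be achieved. We then show that it is necessary, and finally treat classical protocols.

\subsection{An achievable budget}

\begin{Theorem}\label{upper}
Let $0<\alpha<1/2$, $0<\epsilon\le1$, $0\le\delta\le1/e$ and $m=\min\{n,k\}$. An $\alpha$-accurate, $(\epsilon,\delta)$-private $(n,k)$-release for flat records exists whenever
\[
\epsilon N\ge C\sqrt{m\min\{m,L\}} .
\]
For $n\le k$ one can release $\mathcal E_{2\alpha}(\bar\rho)^{\otimes n}$. For $n>k$ one can use a classical release.
\end{Theorem}

The ingredients of this theorem are standard. The first is composition \cite{drv,kov}, which extends to quantum states because a purely private pair reduces to randomized response \cite{yh}.

\begin{Lemma}\label{comp}
Let $\rho,\sigma$ be states, or probability measures, with $e^{-\eta}\sigma\le\rho\le e^\eta\sigma$. Then $\rho^{\otimes T},\sigma^{\otimes T}$ satisfy \eqref{dp} with budget
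\begin{equation}\label{budget}
\min\{T\eta,\ T\eta^2/2+\eta\sqrt{2TL}\}.
\end{equation}
This is at most $\epsilon$ if $L\ge1$ and $2\eta\sqrt{T\min\{T,L\}}\le\epsilon\le1$.
\end{Lemma}

\begin{proof}
Both $(e^\eta\rho-\sigma)/(e^\eta-1)$ and $(e^\eta\sigma-\rho)/(e^\eta-1)$ are states. Mixing them with odds $e^\eta:1$ gives $\rho$, and with odds $1:e^\eta$ gives $\sigma$. It therefore suffices to treat $T$ independent bits with these odds. Their log-likelihood ratio is a sum of $T$ independent variables with values $\pm\eta$ and mean $\eta\tanh(\eta/2)\le\eta^2/2$. It never exceeds $T\eta$. By Hoeffding's inequality it exceeds the second term of \eqref{budget} with probability at most $\delta$. The last claim follows from $1/8+1/\sqrt2<1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The state $\mathcal E_{2\alpha}(\bar\rho)$ is within trace distance $\alpha$ of $\bar\rho$, so each analyst can measure her copy directly. This state is at least $2\alpha I/D$, and replacing a record changes it by at most $2/(ND)$ in norm. Lemma \ref{comp} applies with $\eta=1/(\alpha N)$ and $T=n$.

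For the classical release we adapt the one-bit estimator of \cite{djw}. Put $y_i=X_i/\sqrt D$, so that $\|y_i\|_2\le1$. Draw a standard Gaussian vector $\Xi$ in the real space of Hermitian matrices. Then draw a sign $\chi$ with
\[
\E[\chi\mid\Xi]=\frac1{2N}\sum_i\|y_i\|_2\operatorname{sgn}\langle\Xi,y_i\rangle .
\]
Each sign has conditional probability at least $1/4$, and one record changes this probability by at most $1/(2N)$. Lemma \ref{comp} thus applies to the law of $(\Xi,\chi)$ with $\eta=2/N$.

The matrix $\sqrt{2\pi}\,\chi\Xi$ has mean $\bar X/\sqrt D$ and second moment $2\pi$ in every unit direction. Let $\hat y$ be the average of $T=\lceil8\pi k/\alpha^2\rceil$ independent copies. Estimate $\Tr\bar\rho M_j$ by $\Tr M_j/D+\langle\hat y,M_j\rangle/\sqrt D$. The expected $\ell_1$ error is at most
\[
\sum_j\sqrt{\frac{2\pi\Tr M_j}{DT}}\le\sqrt{\frac{2\pi k}T}\le\frac\alpha2 .
\]
Release $\hat y$, rounded finely enough that this error stays at most $\alpha$. The analyst samples from a probability vector nearest to her estimate in $\ell_1$. This at most doubles the $\ell_1$ error, so the total variation error is at most $\alpha$.
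\end{proof}

\subsection{No encoding does much better}

Suppose the records were diagonal in a known basis. The curator could then measure one depolarized copy in that basis and tell everyone the result, at cost $O(d)$ for every $n$. Any growth with $n$ must therefore come from noncommutativity.

\begin{Theorem}\label{lower}
Let $0<\alpha<1/2$, $0<\epsilon\le1$, $m=\min\{n,k\}$ and $0\le\delta\le(\epsilon/2m)^2$. Every $\alpha$-accurate, $(\epsilon,\delta)$-private $(n,k)$-release for flat records satisfies
\[
\epsilon N\ge c\,\min\left\{\frac m{\ln^22m},\ \frac{\sqrt{mL}}{\ln2m}\right\}.
\]
\end{Theorem}

The outline is that of a fingerprinting argument \cite{buv,cwz}, with the grouping of records from \cite{su}. From each analyst's decoder we build an observable that correlates with the individual records. These correlations add up over the analysts. The new point is that the fluctuations of the observables add up almost as if they were independent, whatever the joint state is.

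For an array $Y=(Y_{ab})_{a,b\le h}$ of bounded Hermitian operators and $v,w\in\mathbb R^h$, write
\[
\cn Y=\Big\|\sum_{a,b}Y_{ab}^2\Big\|^{1/2},\qquad
K(Y)=\sum_{a,b}|a\rangle\langle b|\otimes Y_{ab},\qquad
Y(v,w)=\sum_{a,b}v(a)w(b)Y_{ab}.
\]
We need Khintchine-type estimates in the style of \cite{hp,buchholz}, and include their proof.

\begin{Lemma}\label{mom}
Let $\ell\ge2$ be even. Let $z_{ab}$ be independent standard Gaussians, and let $v,w$ be independent uniform unit vectors in $\mathbb R^h$. Then
\begin{align}
\Big\|\E\Big(\sum_{a,b}z_{ab}Y_{ab}\Big)^\ell\Big\|&\le\big(\sqrt\ell\,\cn Y\big)^\ell,\label{m1}\\
\big\|\E\,Y(v,w)^\ell\big\|&\le\Big(\frac\ell h\max\{\cn Y,\|K(Y)\|\}\Big)^\ell.\label{m2}
\end{align}
\end{Lemma}

\begin{proof}
Let $z,z'$ be independent standard Gaussian vectors in $\mathbb R^h$. Wick's formula expands $\E Y(z,z')^\ell$ over two pairings of $\{1,\dots,\ell\}$, giving at most $\ell^\ell$ terms. Each term is $\sum Y_{a_1b_1}\cdots Y_{a_\ell b_\ell}$, where the $a$'s agree along the first pairing and the $b$'s along the second.

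Read such a product from right to left. Store each index in a new ancilla $\mathbb C^h$ at its first occurrence, and contract that ancilla at its second. The term becomes a product of $\ell$ operators. Up to identities on the other ancillas, each is $\sum_{a,b}|a\rangle|b\rangle\otimes Y_{ab}$, or $K(Y)$, or the adjoint of one of these. Their norms are $\cn Y$ or $\|K(Y)\|$. Finally, $\E Y(z,z')^\ell=(\E|z|^\ell)^2\,\E Y(v,w)^\ell$ and $\E|z|^\ell\ge h^{\ell/2}$. This proves \eqref{m2}.

For \eqref{m1} the two pairings coincide. There are at most $\ell^{\ell/2}$ terms, and $K(Y)$ does not occur.
\end{proof}

\begin{Lemma}[Monogamy of single shots]\label{mono}
Let $(v_j)$ and $(w_j)$ be independent Haar-random orthonormal bases of $\mathbb R^h$. For $t,j\le h$, let $\Delta^t_j$ and $P^t_j$ be random Hermitian operators on $\mathcal H_t$, arbitrarily correlated with the bases, such that $-P^t_j\le\Delta^t_j\le P^t_j$ and $\sum_jP^t_j=I$. On $\mathcal H_1\otimes\dots\otimes\mathcal H_h$ define
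\[
B^t_{ab}=\E\sum_jv_j(a)w_j(b)\Delta^t_j,\qquad S=\sum_{t=1}^hB^t .
\]
Then $\cn S\le20\ln2h$.
\end{Lemma}

Each $\cn{B^t}$ can be as large as $h^{-1/2}$, so the triangle inequality gives only $\sqrt h$.

\begin{proof}
For $J\subseteq\{1,\dots,h\}$ put $S^J=\sum_{t\in J}B^t$, and let $\lambda=\max_J\cn{S^J}^2$. We bound $\lambda$ in terms of its own square root.

\emph{Step 1: one register.} Omit the index $t$. We can write $\Delta_j=P_j^{1/2}V_jP_j^{1/2}$ with $V_j$ a Hermitian contraction. Hence $\Delta_j^2\le P_j$ and $\sum_j\Delta_j^2\le I$. For a unit vector $\psi$ put $\xi_{ab}=B_{ab}\psi$ and $\xi(v,w)=\sum v(a)w(b)\xi_{ab}$. By Cauchy--Schwarz,
\[
\sum_{a,b}\|\xi_{ab}\|^2=\E\sum_j\langle\xi(v_j,w_j),\Delta_j\psi\rangle
\le\Big(\E\sum_j\|\xi(v_j,w_j)\|^2\Big)^{1/2}
=\Big(\frac1h\sum_{a,b}\|\xi_{ab}\|^2\Big)^{1/2}.
\]
Also $K_t:=K(B^t)=\E\sum_j|v_j\rangle\langle w_j|\otimes\Delta^t_j$ is an average of contractions, because both bases are orthonormal. Thus
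\begin{equation}\label{one}
\cn{B^t}^2\le1/h,\qquad\|K_t\|\le1 .
\end{equation}

\emph{Step 2: the norm of $K(S^J)$.} Define the bilinear map
\[
\Gamma(Y,Y')=\sum_{a,b,b'}|b\rangle\langle b'|\otimes Y_{ab'}Y'_{ab}.
\]
For vectors $\xi=(\xi_b)$ and $\zeta=(\zeta_b)$ we have $\langle\xi,\Gamma(Y,Y')\zeta\rangle=\sum_{a,b,b'}\langle Y_{ab'}\xi_b,Y'_{ab}\zeta_{b'}\rangle$. Cauchy--Schwarz gives $\|\Gamma(Y,Y')\|\le\cn Y\cn{Y'}$.

Operators on different registers commute. For $t\ne t'$ this gives $K_t^\dagger K_{t'}=\Gamma(B^{t'},B^t)$, which has norm at most $1/h$. Exchanging the roles of $a$ and $b$ gives $\|K_tK_{t'}^\dagger\|\le1/h$ as well. Therefore
\[
\Big\|\sum_{t\in J}K_t^\dagger K_t\Big\|=\Big\|\big[K_tK_{t'}^\dagger\big]_{t,t'\in J}\Big\|\le1+\frac{|J|}h\le2 .
\]
By bilinearity,
\[
K(S^J)^\dagger K(S^J)=\sum_{t\in J}K_t^\dagger K_t+\Gamma(S^J,S^J)-\sum_{t\in J}\Gamma(B^t,B^t).
\]
The three terms have norms at most $2$, $\lambda$ and $1$. Hence, for every $J$,
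\begin{equation}\label{two}
\|K(S^J)\|^2\le\lambda+3 .
\end{equation}

\emph{Step 3: closing the estimate.} For $t\in J$ put $W^t_j=S^{J\setminus\{t\}}(v_j,w_j)$. This operator acts trivially on $\mathcal H_t$, and
\begin{equation}\label{three}
\sum_{a,b}(S^J_{ab})^2=\sum_{t\in J}\sum_{a,b}(B^t_{ab})^2+\sum_{t\in J}\E\sum_j\Delta^t_jW^t_j .
\end{equation}
Split $W_j^t$ into positive and negative parts. For $\mu>0$ and even $\ell\ge 2$ we get
\[
\Delta^t_jW^t_j\le P^t_j|W^t_j|\le\mu P^t_j+\mu^{1-\ell}(W^t_j)^\ell .
\]
Choose such an $\ell$ with $\ln h\le\ell\le2+\ln h$, and take $\mu=e\ell\sqrt{\lambda+3}/h$. By \eqref{m2} and \eqref{two},
\[
\E\sum_j\Delta^t_jW^t_j\le(\mu+\mu he^{-\ell})I\le2\mu I .
\]
Now \eqref{one} and \eqref{three} give $\lambda\le1+2e\ell\sqrt{\lambda+3}$. It follows that $\sqrt{\lambda+3}\le2+2e\ell\le20\ln2h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
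\emph{Step 1: reductions.} Let $P$ be a projection of rank $D/2$. Compare the database whose records all equal $2P/D$ with the one whose records all equal $2(I-P)/D$. Accuracy for the measurement $(P,I-P)$, together with \eqref{group}, gives
\begin{equation}\label{base}
1-\alpha\le e^{\epsilon N}(\alpha+N\delta).
\end{equation}
Since $\delta\le\epsilon$ and $\alpha<1/2$, this implies $\epsilon N\ge c$ and settles $m=1$.

For $m\ge2$, let $2h$ be the largest power of two not exceeding $m$. Keep $h$ of the registers. Restrict to records and measurements on a tensor factor of dimension $2h$, with the other qubits maximally mixed. We may thus assume that $D=k=2h$ and $n=h$, where $m/4<h\le m/2$ for the original value of $m$.

\emph{Step 2: a random instance.} Fix a smooth positive probability density $q$ on $\mathbb R/2\pi\mathbb Z$ that has period $\pi/2$ and satisfies $\E\cos^22\theta>2\alpha$. Any such density concentrated closely enough around the multiples of $\pi/2$ will do. Since $\E\cos2\theta=0$, the function
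\[
\omega(\theta)=-\frac1{q(\theta)}\int_0^\theta q(\phi)\cos2\phi\,d\phi
\]
is periodic and bounded. For every Lipschitz periodic $f$, integration by parts gives
\begin{equation}\label{ibp}
\E[f(\theta)\cos2\theta]=\E[\omega(\theta)f'(\theta)].
\end{equation}

Draw a Haar-random real orthogonal matrix $U$ with columns $u_j^+,u_j^-$ for $j\le h$. The analysts measure in this basis, with outcomes $(j,\pm)$. Independently draw $\theta_1,\dots,\theta_h$ from $q$, and set
\[
v_j=u_j^+\cos\theta_j+u_j^-\sin\theta_j,\qquad
w_j=-u_j^+\sin\theta_j+u_j^-\cos\theta_j,\qquad
A=\sum_j(v_jv_j^{\mathsf T}-w_jw_j^{\mathsf T}).
\]
The matrix with columns $v_j,w_j$ is again Haar distributed. Given $A$, the families $(v_j)$ and $(w_j)$ are therefore independent Haar-random bases of its two eigenspaces. At fixed $U$,
\begin{equation}\label{dA}
\partial A/\partial\theta_j=2(v_jw_j^{\mathsf T}+w_jv_j^{\mathsf T}).
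\end{equation}

Let $\mathcal S$ be the Euclidean space of traceless real symmetric matrices. Split the records into $G$ groups of size at most $s$, to be chosen later. Draw standard Gaussian vectors $Z_1,\dots,Z_G$ in $\mathcal S$, independently of each other and of $(U,\theta)$. Every record in group $g$ is $(I+X_g)/2h$, where
\[
X_g=\operatorname{clip}\big(A+\nu Z_g/\sqrt h\big),\qquad\operatorname{clip}(X)=X/\max\{1,\|X\|\}.
\]
These records are flat. Call the database $x=x(A,Z)$. Each $Z_g$ is the orthogonal projection onto $\mathcal S$ of a matrix with independent standard Gaussian entries, so $\E\|Z_g\|\le2\sqrt{2h}$. Since $\|\operatorname{clip}(X)-A\|\le2\|X-A\|$, we get $\E\|\bar X-A\|\le6\nu$. Fix $\nu>0$, depending only on $\alpha$, so that
\[
\gamma:=\E\cos^22\theta-2\alpha-6\nu>0 .
\]

Give the outcome $(j,\pm)$ the score $\pm\cos2\theta_j$. An exact shot on $(I+A)/2h$ has mean score $h^{-1}\sum_j\cos^22\theta_j$. Passing to $\bar\rho$ costs at most $\|\bar X-A\|$, and the decoding error costs at most $2\alpha$. Every analyst therefore has expected score at least $\gamma$.

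\emph{Step 3: accuracy forces correlation with the records.} Define $\bar R(A)=\E_ZR_{x(A,Z)}$ for all $A\in\mathcal S$. The score bound reads
\[
\gamma\le\E\sum_j\cos2\theta_j\,\Tr\big[\bar R(A)(\Pi^t_{j,+}-\Pi^t_{j,-})\big],
\]
where the decoders depend only on $U$. As a Gaussian convolution, $\bar R$ is smooth. Its derivative in a direction $H\in\mathcal S$ is $(\sqrt h/\nu)\sum_g\E_Z[\langle Z_g,H\rangle R_x]$. Put
\[
\Delta^t_j=\frac{\omega(\theta_j)}{\|\omega\|_\infty}(\Pi^t_{j,+}-\Pi^t_{j,-}),\qquad P^t_j=\Pi^t_{j,+}+\Pi^t_{j,-}.
\]
Apply \eqref{ibp} in $\theta_j$ to the $j$th term and use \eqref{dA}. This yields
\[
\gamma\le\frac{4\|\omega\|_\infty\sqrt h}\nu\sum_g\E\sum_j(v_j^{\mathsf T}Z_gw_j)\Tr[R_x\Delta^t_j].
\]

Condition on $A$ and identify each eigenspace with $\mathbb R^h$. Then $v_j^{\mathsf T}Z_gw_j=2^{-1/2}\sum_{a,b}z^g_{ab}v_j(a)w_j(b)$, with independent standard Gaussians $z^g_{ab}$. Given $A$, the pair $(U,\theta)$ is independent of $Z$ and $x$. Averaging over this pair produces the arrays $B^t$ of Lemma \ref{mono}. Their sum $S$ depends only on $A$ and satisfies $\cn S\le\Lambda:=20\ln2h$. Summing over the $h$ analysts gives
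\begin{equation}\label{corr}
\sqrt h\le C\sum_g\E\Tr[R_xY_g],\qquad Y_g=\sum_{a,b}z^g_{ab}S_{ab}.
\end{equation}

\emph{Step 4: privacy limits the correlation.} Let $x'$ be $x$ with group $g$ replaced by maximally mixed records. For fixed $A$ and $Z$, apply group privacy to the positive operator $(Y_g-\mu)_+$. For $\mu>0$ and even $\ell\ge 2$ this gives
\[
\Tr R_xY_g\le\mu+e^{s\epsilon}\mu^{1-\ell}\Tr R_{x'}Y_g^\ell+\delta_s\|Y_g\| .
\]
Take $s\epsilon\le\ell\le s\epsilon+2$ and $\mu=e\sqrt\ell\,\Lambda$. Given $A$, the state $R_{x'}$ is independent of $Z_g$. By \eqref{m1}, the middle term has mean at most $\mu$. By Cauchy--Schwarz, $\|Y_g\|\le\Lambda\|z^g\|_2$, so $\E\|Y_g\|\le\Lambda h$. Substituting into \eqref{corr},
\begin{equation}\label{master}
\frac{\sqrt h}{\ln2h}\le CG\big(\sqrt{1+s\epsilon}+h\delta_s\big).
\end{equation}

\emph{Step 5: the choice of groups.} If $s\epsilon\le L/2$, then $h\delta_s\le h\sqrt\delta/\epsilon\le1$ by \eqref{group} and the assumption on $\delta$.

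Suppose first that $\epsilon N\le L/2$, which includes $\delta=0$. Take $G=1$ and $s=N$. Then \eqref{master} gives $1+\epsilon N\ge ch/\ln^22h$. Since $\epsilon N$ is bounded below by Step 1, we obtain $\epsilon N\ge ch/\ln^22h$.

Otherwise take $s=\lfloor L/2\epsilon\rfloor$. Here $L>2$, so $1\le s\le N$ and $s\ge L/4\epsilon$. We can use $G=\lceil N/s\rceil\le8\epsilon N/L$ groups. Then \eqref{master} gives $\epsilon N\ge c\sqrt{hL}/\ln2h$. As $m/4<h\le m/2$, the theorem follows.
\end{proof}

\subsection{Classical noise cannot replace one shot}

A classical release serves $k$ analysts at once, so Theorem \ref{lower} applies to it with $m=k$. A separate argument reaches larger $\delta$ and also allows interaction.

In a \emph{classical protocol}, the curator holds $x$ and one analyst holds $M$. They exchange strings using independent private coins, and the analyst then outputs an outcome. Accuracy is defined as before. The protocol is $(\epsilon,\delta)$-private if its transcript is $(\epsilon,\delta)$-private in $x$ for every $M$. It has \emph{leakage} $\kappa\ge0$ if changing $M$ changes the probability of any transcript by a factor of at most $e^\kappa$. A classical release has $\kappa=0$.

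\begin{Theorem}\label{classical}
For every $0<\alpha<1/2$ there is $c>0$ with the following property. Let $0<\epsilon\le1$ and $\delta\le c/N$. Every $(\epsilon,\delta)$-private classical protocol with leakage $\kappa$ that is $\alpha$-accurate for flat records and all projective measurements with at most $k$ outcomes satisfies
\[
\epsilon N\ge\frac{c\sqrt k}{\kappa+\ln k}.
\]
\end{Theorem}

\begin{proof}
If $N\delta$ is small enough, \eqref{base} again bounds $\epsilon N$ below by a constant. Let $2h$ be the largest power of two not exceeding $k$. Use the random instance from Step 2 above, with groups of sizes $s_g\le\lfloor1/\epsilon\rfloor$. We can take $G\le1+2\epsilon N\le C\epsilon N$.

The probability of a transcript $y$ factors as $F_y(x)H_y(U)$, where each factor collects one party's message probabilities. Discard transcripts that never occur. Then $H_y(U)\le e^\kappa H_y(U')$ for all $U,U'$. For $\mu>0$ put
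\[
f_{y,\mu}(A)=\Pr\nolimits_Z[F_y(x(A,Z))>\mu].
\]
For all $A$ and $U$,
\begin{equation}\label{mass}
\sum_yH_y(U)\int_0^\infty f_{y,\mu}(A)\,d\mu=1 .
\end{equation}

\emph{Step 1: small level sets carry little mass.} This step is a simple max-information bound in the spirit of \cite{rrst}. Fix $A$ and $U$, and let $\pi_g$ be the law of the transcript given $Z_1,\dots,Z_g$. Group privacy and averaging give $\pi_g(\mathcal B)\le e\,\pi_{g-1}(\mathcal B)+es_g\delta$ for every set $\mathcal B$. Hence the set $\{y:\pi_g(y)>2e\,\pi_{g-1}(y)\}$ has $\pi_g$-measure at most $2es_g\delta$.

By a union bound, except with probability $2eN\delta$, the transcript satisfies $F_y(x)\le\mu_y:=(2e)^G\E_ZF_y$. Splitting the integral at $\mu_y$ gives, for any $\beta>0$,
\[
\sum_yH_y\int_0^\infty\min\{f_{y,\mu},\beta\}\,d\mu
\le\beta\sum_yH_y\mu_y+\sum_yH_y\E_Z(F_y-\mu_y)_+
\le\beta(2e)^G+2eN\delta .
\]
Take $\beta=\gamma(2e)^{-G}/4$ and assume $N\delta\le\gamma/8e$. The right side is then at most $\gamma/2$.

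Let $\Delta_j(y,U)$ be the conditional probability of the output $(j,+)$ minus that of $(j,-)$. It does not depend on $x$, and $\sum_j|\Delta_j|\le1$. The expected score is at least $\gamma$, so
\[
\frac\gamma2\le\sum_y\int_0^\infty\E\Big[H_y(U)\,(f_{y,\mu}(A)-\beta)_+\sum_j\Delta_j(y,U)\cos2\theta_j\Big]d\mu .
\]
Let $V_{y,\mu}(A)$ be the gradient of $f_{y,\mu}$ in $\mathcal S$ where $f_{y,\mu}(A)>\beta$, and zero elsewhere. By \eqref{ibp} and \eqref{dA},
\begin{equation}\label{cl}
\frac\gamma2\le4\|\omega\|_\infty\sum_y\int_0^\infty\E\Big[H_y(U)\max_j\big|v_j^{\mathsf T}V_{y,\mu}(A)w_j\big|\Big]d\mu .
\end{equation}

\emph{Step 2: large level sets have small gradients.} We have $\nabla f_{y,\mu}=(\sqrt h/\nu)\,\E_Z[\mathbf 1_{F_y>\mu}\sum_gZ_g]$. A standard Gaussian conditioned on an event of probability $f$ has mean at most $\sqrt{2\ln(1/f)}$, by Jensen's inequality for its moment generating function. Applying this in every unit direction,
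\[
\|V_{y,\mu}\|_2\le\nu^{-1}\sqrt{2hG\ln(1/\beta)}\;f_{y,\mu}\le C\sqrt h\,G\,f_{y,\mu}.
\]

Condition on $A$, and note that $H_y(U)\le e^\kappa\E[H_y\mid A]$. H\"older's inequality and the scalar case of \eqref{m2} give, for even $\ell$,
\[
\E\Big[H_y\max_j|v_j^{\mathsf T}V_{y,\mu}w_j|\ \Big|\ A\Big]
\le\E[H_y\mid A]\,(e^\kappa h)^{1/\ell}\,\frac\ell h\,\|V_{y,\mu}\|_2 .
\]
Let $\ell$ be the least even integer that is at least $\kappa+\ln2h$. Insert the last two bounds into \eqref{cl} and use \eqref{mass}. We obtain $\gamma/2\le C\ell G/\sqrt h$. Since $G\le C\epsilon N$ and $h>k/4$, the theorem follows.
\end{proof}

The range of $\delta$ in Theorem \ref{classical} is optimal up to a constant. Publishing the description of one uniformly random record is $(0,1/N)$-private and arbitrarily accurate.

\section{Numerical evaluation}

The numbers in this section are evaluations of \eqref{budget} for depolarized copies, with $T=n$ and $\eta=2d/p$. They involve no simulation and no normal approximation.

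\subsection{The impact of the number of shots}

Take $N=10^4$ flat records and $p=0.2$, so that $\alpha=0.1$. The following budgets, rounded up, hold in every dimension and against every joint measurement.
\begin{center}
\begin{tabular}{l|ccccc}
shots $n$ & $1$ & $10$ & $10^2$ & $10^3$ & $10^4$\\\hline
$\epsilon$ at $\delta=0$ & $0.001$ & $0.01$ & $0.1$ & $1$ & $10$\\
$\epsilon$ at $\delta=e^{-32}$ & $0.001$ & $0.01$ & $0.081$ & $0.254$ & $0.805$
\end{tabular}
\end{center}
The growth changes from linear to square root near $n=2L$. Within its range of parameters, Theorem \ref{lower} shows that both rates are necessary up to logarithms for $n\le k$.

\subsection{The impact of quantum noise and of the rank}

Doubling $p$ halves $\eta$ and doubles the error bound $p/2$. Some added noise is needed for $\delta=0$, since otherwise one record can turn an impossible outcome into a possible one.

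If all projection operators have rank $r$, then $k=D/r$. The table does not depend on $r$. The rank determines the point $n\approx D/r$ after which the curator can switch to a classical release and supply further shots at no further cost.

\section{CONCLUSION AND DISCUSSIONS}

For flat records and analyst-chosen measurements, the number of shots determines the best possible privacy budget up to logarithms, provided that $\epsilon\le1$ and $\delta\le(\epsilon/2m)^2$. The $d\sqrt n$ dependence found in \cite{li} for one mechanism is, in this setting, a limit on all mechanisms until $n$ reaches the number of outcomes. A classical release always pays that final price, because it can be copied. A quantum release with $n\le k$ pays only for the shots it delivers.

Three questions remain. We do not know whether the logarithmic factors can be removed. The quantum lower bound needs a smaller $\delta$ than the classical one, and it may hold up to $\delta$ of order $1/N$. Finally, the lower bounds apply to arbitrary records, but the matching upper bounds do not. The optimal dependence on the min-entropy of the records is open.

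\end{document}
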